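\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Gam}{\mathbf{\Gamma}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Elementary Proofs of Cluster Convexity for\\ Generalized Hyperbolic Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Short proofs are given of the two cluster convexity theorems of Tortora, Franczak, Browne and McNicholas. The generalized hyperbolic distribution (GHD) is shown to be quasi-concave, for all parameter values, by applying the second derivative test along a line. Then, the multiple scaled generalized hyperbolic distribution (MSGHD) is shown to be log-concave, and so quasi-concave, when every index parameter is at least one. The two proofs are independent, and each needs only Bessel's equation, textbook facts about its decaying solution, and one-variable calculus. The condition on the index parameters of the MSGHD is also shown to be necessary in two or more dimensions.
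\end{abstract}

\section{Introduction}

In model-based clustering, a density $\sum_{g=1}^G\pi_gf_g(\vx)$ is fitted to data and each component $f_g$ is read as a cluster. This reading can mislead if the regions where a component has high density are not convex, because one component may then cover several groups. The shape of those regions is evident for a Gaussian component. It is much less evident for the generalized hyperbolic distribution \citep[GHD;][]{barndorff77,browne15} and for multiple scaled distributions \citep[e.g.,][]{forbes14}.

The first general proof that the univariate GHD is unimodal combined two deep results: the GHD is self-decomposable \citep{halgreen79}, and self-decomposable laws are unimodal \citep{yamazato78}. In work circulated in 2011, \citet{yu17} replaced these with the variation-diminishing property of totally positive kernels \citep{karlin68}. He showed that univariate normal variance-mean mixtures inherit unimodality and log-concavity from the mixing density. He deduced that the $p$-dimensional GHD always has convex upper-level sets, and that it is log-concave exactly when its index is at least $(p+1)/2$. He also raised the possibility of a direct proof of unimodality through Bessel functions. Later work on the mode of the GHD relies on his result \citep[e.g.,][]{gaunt21}.

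\citet{tortora19} introduce the multiple scaled GHD (MSGHD) and state two theorems: the GHD is quasi-concave, and the MSGHD is quasi-concave if all of its index parameters exceed one. They call the latter distribution the convex MSGHD (cMSGHD). Their argument for the first theorem adds a linear function to a quasi-concave one, which need not preserve quasi-concavity, e.g., consider $t/2-\log(1+t^2)$ at $t=0,1,10$. Their argument for the second uses a log-concavity property of the Bessel function that is stated without proof. That property is equivalent to the monotonicity of a ratio of Bessel functions, which can be proved by studying the nullclines of a Riccati equation \citep[see][Theorem~1]{segura21}. Both theorems also follow from the results of \citet{yu17}.

In this note, the two theorems are proved without any of these tools. After the densities are put in a standard form (Section~\ref{sec:dens}), each theorem is obtained from one short lemma (Sections~\ref{sec:ghd} and~\ref{sec:cms}). A converse to the second theorem is then given (Section~\ref{sec:nec}), and the arguments are compared with earlier ones (Section~\ref{sec:disc}).

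\section{Generalized Hyperbolic Distributions}\label{sec:dens}

For $\tau\in\R$ and $r>0$, write $k_\tau(r)=r^\tau K_\tau(r)$, where $K_\tau$ is the modified Bessel function of the third kind. The only outside facts that we use are
\begin{gather}
k_\tau''(r)=k_\tau(r)+\frac{2\tau-1}{r}\,k_\tau'(r),\label{eq:ode}\\
k_\tau(r)>0,\qquad k_\tau'(r)=-r^\tau K_{\tau-1}(r)<0,\label{eq:sign}\\
k_\tau(r)\sim\sqrt{\pi/2}\;r^{\tau-1/2}e^{-r}\qquad\text{as }r\to\infty.\label{eq:tail}
\end{gather}
Here \eqref{eq:ode} is Bessel's equation $r^2K_\tau''+rK_\tau'=(r^2+\tau^2)K_\tau$ after the substitution $K_\tau=r^{-\tau}k_\tau$; see \citet[10.25.1, 10.25.3, 10.29.4 and 10.32.9]{olver10}.

In the parameterization used by \citet{tortora19}, the GHD on $\R^p$ has location $\vmu\in\R^p$, positive-definite scale matrix $\Sig$, skewness $\valpha\in\R^p$, concentration $\omega>0$, and index $\lambda\in\R$. With $A=\omega+\valpha^\top\Sig^{-1}\valpha$ and $\tau=\lambda-p/2$, its density is
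\[
f_{\text{GH}}(\vx\mid\vmu,\Sig,\valpha,\omega,\lambda)\propto
e^{(\vx-\vmu)^\top\Sig^{-1}\valpha}\,
k_\tau\Big(\sqrt{A\big[\omega+(\vx-\vmu)^\top\Sig^{-1}(\vx-\vmu)\big]}\Big).
\]
Setting $\vy=A^{1/2}\Sig^{-1/2}(\vx-\vmu)$, $\vb=A^{-1/2}\Sig^{-1/2}\valpha$, and $a=A\omega$ gives
\begin{equation}\label{eq:std}
f_{\text{GH}}\propto e^{\vb^\top\vy}\,k_\tau\big(\sqrt{a+\|\vy\|^2}\big),
\qquad a>0,\quad \|\vb\|^2=1-\omega/A<1.
\end{equation}
The MSGHD is a product of univariate GHDs along orthogonal axes, i.e.,
\begin{equation}\label{eq:ms}
f_{\text{MSGHD}}(\vx)=\prod_{j=1}^p f_{\text{GH}}\big([\Gam^\top\vx]_j\mid\mu_j,\Phi_j,\alpha_j,\omega_j,\lambda_j\big),
\end{equation}
where $\Gam$ is an orthogonal matrix, $\Phi_j,\omega_j>0$, and $\mu_j,\alpha_j,\lambda_j\in\R$. Note that the $j$th factor has $\tau=\lambda_j-1/2$.

\begin{definition}
A function $f$ on $\R^p$ is quasi-concave if $\{\vx: f(\vx)\ge c\}$ is convex for every $c\in\R$. Equivalently, on every line segment, $f$ is at least the smaller of its values at the two endpoints. A positive function $f$ is log-concave if $\log f$ is concave.
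\end{definition}

Log-concavity implies quasi-concavity. Both properties are preserved by affine substitutions and by multiplication by a positive constant.

\section{Quasi-Concavity of the GHD}\label{sec:ghd}

At a stationary point of the univariate density, Bessel's equation gives the second derivative as the density times a rational function. The sign of this function prevents a local minimum from being followed by a local maximum.

\begin{lemma}\label{lem:line}
If $\tau\in\R$, $a>0$, and $|b|<1$, then $g(t)=e^{bt}k_\tau(\sqrt{a+t^2})$ is quasi-concave on $\R$.
\end{lemma}

\begin{proof}
Put $r=\sqrt{a+t^2}$ and $u(t)=k_\tau(r)$. By \eqref{eq:sign}, $u$ decreases with $|t|$, which settles the case $b=0$. Replacing $t$ by $-t$ if necessary, assume that $0<b<1$. Then $g'>0$ on $(-\infty,0]$ and, by \eqref{eq:tail}, $g(t)\to0$ as $t\to\infty$.

Because $u'=tk_\tau'(r)/r$ and $r^2u''=t^2k_\tau''(r)+ak_\tau'(r)/r$, equation \eqref{eq:ode} gives
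\begin{equation}\label{eq:u}
r^2u''=t^2u+\Big[(2\tau-1)t+\frac at\Big]u'\qquad(t>0).
\end{equation}
At a stationary point $t$ of $g$, we have $t>0$, $u'=-bu$, and $g''=e^{bt}(u''-b^2u)$. Hence, at such a point,
\[
\frac{r^2g''(t)}{t\,g(t)}=D(t),\qquad\text{where}\qquad
D(t)=(1-b^2)t-(2\tau-1)b-\frac{ab^2}{t}-\frac{ab}{t^2}.
\]
Each non-constant term of $D$ is strictly increasing on $(0,\infty)$, and so $D$ is too.

Suppose that $g$ is not quasi-concave. Then, on some closed bounded interval, $g$ attains its minimum at an interior point $t_1$ and is larger at both endpoints. Because $g$ is positive and tends to zero, it attains its maximum over $[t_1,\infty)$ at some $t_2>t_1$. Both points are stationary and $g''(t_1)\ge0\ge g''(t_2)$. Therefore $D(t_1)\ge0\ge D(t_2)$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:ghd}
The GHD is quasi-concave in every dimension and for all parameter values.
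\end{theorem}

\begin{proof}
It suffices to consider \eqref{eq:std} on an arbitrary line. Write the line as $\vy=\vy_0+t\vv$, where $\|\vv\|=1$ and $\vy_0^\top\vv=0$. On it, \eqref{eq:std} is a positive multiple of
\[
e^{(\vb^\top\vv)t}\,k_\tau\big(\sqrt{a+\|\vy_0\|^2+t^2}\big).
\]
Because $|\vb^\top\vv|\le\|\vb\|<1$, Lemma~\ref{lem:line} applies.
\end{proof}

\section{Quasi-Concavity of the cMSGHD}\label{sec:cms}

This section uses only \eqref{eq:ode} and the two signs in \eqref{eq:sign}. The idea is that, if the positive function $-k_\tau'/k_\tau$ ever began to fall, then it would fall ever faster and become negative.

\begin{lemma}\label{lem:lc}
If $\tau\ge1/2$, then $\log k_\tau$ is concave on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $h=-k_\tau'/k_\tau$. We must show that $h'\ge0$. By \eqref{eq:sign} and \eqref{eq:ode},
\begin{equation}\label{eq:ric}
h>0\qquad\text{and}\qquad h'=h^2+\frac{2\tau-1}{r}\,h-1.
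\end{equation}
Suppose that $h'(r_0)<0$, and let $[r_0,r_1)$ be the longest interval starting at $r_0$ on which $h'<0$. On this interval, $h^2$ and $h/r$ decrease, and so \eqref{eq:ric} gives $h'\le h'(r_0)$. If $r_1$ were finite, then $h'(r_1)<0$ by continuity and the interval could be extended. Thus $h'\le h'(r_0)<0$ on $[r_0,\infty)$, which contradicts $h>0$.
\end{proof}

\begin{theorem}\label{thm:cms}
If $\lambda_j\ge1$ for $j=1,\ldots,p$, then the MSGHD is log-concave. In particular, the cMSGHD is quasi-concave.
\end{theorem}

\begin{proof}
By \eqref{eq:std} and \eqref{eq:ms},
\[
\log f_{\text{MSGHD}}(\vx)=\text{constant}+\sum_{j=1}^p\Big[b_jy_j+\log k_{\lambda_j-1/2}\Big(\sqrt{a_j+y_j^2}\Big)\Big],
\]
where $a_j>0$ and $y_j$ is an affine function of $\vx$. The function $(a_j+y_j^2)^{1/2}$ is convex, while $\log k_{\lambda_j-1/2}$ is decreasing by \eqref{eq:sign} and concave by Lemma~\ref{lem:lc}. A decreasing concave function of a convex function is concave, and so every summand is concave.
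\end{proof}

\section{Necessity of the Index Constraint}\label{sec:nec}

Drawing on \citet{debreu82}, \citet{tortora19} remark that quasi-concavity fails if all $\lambda_j<1$, and they suggest that it may hold with some $\lambda_j$ positive and others negative. The next result, which is not needed for Theorems~\ref{thm:ghd} and~\ref{thm:cms}, shows that a single index below one already rules it out.

\begin{theorem}\label{thm:nec}
For $p\ge2$, the MSGHD is quasi-concave if and only if $\lambda_j\ge1$ for $j=1,\ldots,p$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:cms}. Suppose that the density is quasi-concave; by symmetry, it is enough to show that $\lambda_1\ge1$. After an invertible affine substitution, the density is proportional to $\prod_jg_j(y_j)$, where $g_j(t)=e^{b_jt}k_{\lambda_j-1/2}(\sqrt{a_j+t^2})$ and $|b_j|<1$. With $c_j=1-b_j>0$, equation \eqref{eq:tail} gives
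\[
g_j(t)\sim\sqrt{\pi/2}\;t^{\lambda_j-1}e^{-c_jt}\qquad\text{as }t\to\infty.
\]
Fixing any remaining coordinates shows that $(t,v)\mapsto g_1(t)g_2(s+v)/g_2(s)$ is quasi-concave for each $s$. The segment inequality that defines quasi-concavity passes to pointwise limits. Letting $s\to\infty$, we find that $g_1(t)e^{-c_2v}$ is quasi-concave. Its upper-level set at height one, $\{(t,v):c_2v\le\log g_1(t)\}$, is therefore convex, which means that $\log g_1$ is concave. It follows that
\[
1\ge\lim_{t\to\infty}\frac{g_1(t)\,g_1(3t)}{g_1(2t)^2}=\Big(\frac34\Big)^{\lambda_1-1},
\]
and so $\lambda_1\ge1$.
\end{proof}

\section{Discussion}\label{sec:disc}

Both theorems of \citet{tortora19} have been proved in full, the second with the boundary value $\lambda_j=1$ included. The statements of Theorems~\ref{thm:ghd} and~\ref{thm:cms}, and of the two lemmas, are known; the contribution lies in the proofs.

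For Theorem~\ref{thm:ghd}, self-decomposability and total positivity are replaced by the monotonicity of the explicit function $D$. The index enters $D$ only through its constant term, so all indices are handled at once and no bound on a ratio of Bessel functions is required. The reduction to lines is that of \citet{yu17}, whose method has the advantage of covering general mixing densities. Equation~\eqref{eq:u} is a form of the differential equation for the univariate GHD that \citet{gaunt17} derives for use in Stein's method. Reading the sign of a second derivative at stationary points from a differential equation is a classical device; it is used, for example, by \citet{yu11} for the noncentral $\chi^2$ density.

For Theorem~\ref{thm:cms}, the passage from concavity of $\log k_\tau$ to the product density follows \citet{tortora19}, and the simplification is in Lemma~\ref{lem:lc}. The Riccati equation in \eqref{eq:ric} is the one studied by \citet{segura11,segura21}. His argument solves for the nullclines, establishes their monotonicity, and uses the sign of $h'$ near infinity, taken from an asymptotic expansion, to place $h$ on one side of a nullcline. This also yields sharp bounds on $h$. For monotonicity alone, the positivity of $h$ replaces all of these steps.

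Finally, Theorem~\ref{thm:nec} has a consequence for model fitting. In two or more dimensions, the constraint that defines the cMSGHD can be relaxed to $\lambda_j\ge1$, but no further, if the clusters are to remain convex.

{\small
\begin{thebibliography}{99}

\bibitem[Barndorff-Nielsen(1977)]{barndorff77}
Barndorff-Nielsen, O. (1977). Exponentially decreasing distributions for the logarithm of particle size. \emph{Proceedings of the Royal Society of London A} 353, 401--419.

\bibitem[Browne and McNicholas(2015)]{browne15}
Browne, R.~P. and P.~D. McNicholas (2015). A mixture of generalized hyperbolic distributions. \emph{Canadian Journal of Statistics} 43, 176--198.

\bibitem[Debreu and Koopmans(1982)]{debreu82}
Debreu, G. and T.~C. Koopmans (1982). Additively decomposed quasiconvex functions. \emph{Mathematical Programming} 24, 1--38.

\bibitem[Forbes and Wraith(2014)]{forbes14}
Forbes, F. and D. Wraith (2014). A new family of multivariate heavy-tailed distributions with variable marginal amounts of tailweight: application to robust clustering. \emph{Statistics and Computing} 24, 971--984.

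\bibitem[Gaunt(2017)]{gaunt17}
Gaunt, R.~E. (2017). A Stein characterisation of the generalized hyperbolic distribution. \emph{ESAIM: Probability and Statistics} 21, 303--316.

\bibitem[Gaunt and Merkle(2021)]{gaunt21}
Gaunt, R.~E. and M. Merkle (2021). On bounds for the mode and median of the generalized hyperbolic and related distributions. \emph{Journal of Mathematical Analysis and Applications} 493, 124508.

\bibitem[Halgreen(1979)]{halgreen79}
Halgreen, C. (1979). Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 47, 13--17.

\bibitem[Karlin(1968)]{karlin68}
Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

\bibitem[Olver et~al.(2010)]{olver10}
Olver, F.~W.~J., D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark (Eds.) (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.

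\bibitem[Segura(2011)]{segura11}
Segura, J. (2011). Bounds for ratios of modified Bessel functions and associated Tur\'an-type inequalities. \emph{Journal of Mathematical Analysis and Applications} 374, 516--528.

\bibitem[Segura(2021)]{segura21}
Segura, J. (2021). Monotonicity properties for ratios and products of modified Bessel functions and sharp trigonometric bounds. arXiv:2105.02524.

\bibitem[Tortora et~al.(2019)]{tortora19}
Tortora, C., B.~C. Franczak, R.~P. Browne, and P.~D. McNicholas (2019). A mixture of coalesced generalized hyperbolic distributions. \emph{Journal of Classification} 36, 26--57. arXiv:1403.2332.

\bibitem[Yamazato(1978)]{yamazato78}
Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. \emph{Annals of Probability} 6, 523--531.

\bibitem[Yu(2011)]{yu11}
Yu, Y. (2011). The shape of the noncentral $\chi^2$ density. arXiv:1106.5241.

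\bibitem[Yu(2017)]{yu17}
Yu, Y. (2017). On normal variance-mean mixtures. \emph{Statistics and Probability Letters} 121, 45--50. arXiv:1106.2333.

\end{thebibliography}}

\end{document}
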